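# Efficient Policy Adaptation Is Inadmissible

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to carry a treatment policy from a labeled source population to an unlabeled target population is to maximize a semiparametrically efficient estimate of the target reward over a policy class. We show that this learner is subject to a Stein phenomenon. For every infinite VC class with small decision boundaries, another learner has no larger asymptotic regret at any local alternative and smaller regret at some. For linear rules, decision trees and ReLU networks on continuous covariates, the improvement is strict at every alternative with a nonzero effect, even when the class contains the oracle policy. Among classes closed under exchanging the two treatments, the efficient learner is admissible in the limit experiment exactly when the class decides separately on finitely many subgroups. The phenomenon begins at three subgroups, and every dominating rule must sometimes leave the class.

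## 1 Introduction

A treatment is often studied in one population and deployed in another, where only covariates are recorded. Liu et al. [2025] address this problem by constructing a semiparametrically efficient (SE) estimator of the target reward and maximizing it over a policy class; see also Uehara et al. [2020]. Their rationale is that the best estimator of the reward should produce the best policy.

Existing theory supports this rationale in two ways. With two policies, following the efficient estimate is asymptotically optimal [Hirano and Porter, 2009]. With a VC class in a single population, its worst-case regret is optimal up to a constant [Athey and Wager, 2021]. Neither result answers a more basic question: can another learner do better whatever the treatment effect is?

We show that it can. For the smallest example, let $z\sim N(\theta,I_3)$ estimate the gains from treating three subgroups, and let the class consist of the three policies that treat exactly one subgroup. The efficient learner treats $\arg\max_j z_j$. We construct a rule with strictly higher expected reward at every $\theta\ne0$. This includes each $\theta$ with exactly one positive coordinate, where the class already contains the best possible policy.

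Having more actions available does not explain this. Leaving the class normally helps under misspecification and hurts otherwise, and with two subgroups we prove that this tradeoff cannot be avoided.

Our contributions are as follows. (1) We prove that the efficient learner is inadmissible for every infinite VC class with small boundaries, with no bound on the local parameter. (2) We characterize admissibility for symmetric classes, identify three subgroups as the threshold, and show that no rule confined to the class dominates. (3) We implement the improvement with the two datasets. (4) For threshold rules in the limit experiment, we show that a fixed fraction of the regret can be saved as the signal grows.

## 2 Problem Formulation

### 2.1 Notation and Setup

Let $X\in\mathcal X\subset\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y=Y(A)$ the outcome. Let $G=1$ mark the source domain and $G=0$ the target domain. We observe $n$ independent copies of $O=(X,G,GA,GY)$. Write $q=\mathbb P(G=1)$ and

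$$s(X)=\mathbb P(G=1\mid X),\quad e(X)=\mathbb P(A=1\mid X,G=1),\quad \mu_a(X)=\mathbb E[Y\mid X,A=a,G=1].$$

A policy is a measurable map $\pi:\mathcal X\to[0,1]$ giving the probability of treatment. Its reward is

$$R(\pi)=\mathbb E[\pi(X)Y(1)+(1-\pi(X))Y(0)\mid G=0].$$

We assume unconfoundedness in the source and transportability throughout. Then $R(\pi)-R(0)=\mathbb E[\pi(X)\tau(X)\mid G=0]$, where $\tau=\mu_1-\mu_0$. The SE estimator satisfies $\hat R_{\rm SE}(\pi)-\hat R_{\rm SE}(0)=n^{-1}\sum_i\hat\psi_i\pi(X_i)$, where $\hat\psi$ is a plug-in estimate of

$$\psi=\frac{G}{1-q}\frac{1-s(X)}{s(X)}\left\{\frac{A(Y-\mu_1(X))}{e(X)}-\frac{(1-A)(Y-\mu_0(X))}{1-e(X)}\right\}+\frac{1-G}{1-q}\tau(X).$$

### 2.2 Formulation

The SE learner $\hat\pi_{\rm se}$ maximizes $\hat R_{\rm SE}$ over a class $\Pi$ of binary policies, up to $o_P(n^{-1/2})$. The regret of a learner $\tilde\pi$ is $\sup_{\Pi}R-\mathbb E R(\tilde\pi)$. As in Hirano and Porter [2009], we compare learners when effects have the same order as sampling error.

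**Assumption 1 (Reference law).** Under $P_0$, the outcome is bounded, $s$ and $e$ are bounded away from 0 and 1, $\mathrm{Var}(Y\mid X,A,G=1)$ is bounded away from 0, and $\tau\equiv0$.

The local alternatives are $dP_{n,g}=(1+g/\sqrt n)\,dP_0$, where $g(O)$ is any bounded function with mean zero. Define

$$\lambda(B)=\mathbb E_{P_0}[\psi^2 1_B(X)],\qquad h_g(X)=\frac{\mathbb E_{P_0}[g\psi\mid X]}{\mathbb E_{P_0}[\psi^2\mid X]}.$$

The measure $\lambda$ records the efficiency bound, including the cost of covariate shift. The function $h_g$ is the local treatment effect times a positive weight. Every bounded $h$ arises from $g=\psi h(X)$. Inner products of functions are taken in $L^2(\lambda)$, and policies that agree $\lambda$-a.e. are identified.

**Assumption 2 (Policy class).** The class $\Pi$ is countable and has VC dimension $V<\infty$. There are nested finite partitions $\mathcal C_N$ of $\mathcal X$ such that

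$$\sup_{\pi\in\Pi}\ \lambda\Big(\bigcup\{D\in\mathcal C_N:\pi\text{ is not a.e. constant on }D\}\Big)\longrightarrow0 .$$

Countability only avoids measurability issues. The display is what we mean by small boundaries, and Section 5 verifies it for the usual classes. After refinement, the cells of these partitions generate the Borel sets. The closure $\bar\Pi$ in $L^2(\lambda)$ is compact and obeys the same boundary bound.

**Assumption 3 (Efficiency).** Under $P_0$,

$$Z_n(f):=\sqrt n\{\hat R_{\rm SE}(f)-\hat R_{\rm SE}(0)\}=n^{-1/2}\sum_i\psi_if(X_i)+o_P(1),$$

uniformly over $f\in\Pi$ and for each fixed cell indicator $f$.

Assumption 3 grants the SE learner the efficiency it is designed to have. Our improvement therefore owes nothing to errors in the nuisance estimates.

## 3 Limit Experiment and Admissible Cases

### 3.1 The Limit Experiment

Let $W$ be the centered Gaussian process on $L^2(\lambda)$ with $\mathbb E\,W(f)W(f')=\langle f,f'\rangle$. In the limit experiment we observe

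$$Z(f)=\langle h,f\rangle+W(f),\qquad h\in L^2(\lambda)\text{ unknown}.$$

The process has continuous paths on $\bar\Pi$ and an almost surely unique maximizer $\hat\pi$ there [Kim and Pollard, 1990, Lemma 2.6]. A *rule* $\delta$ maps $Z$, and possibly independent randomness, to a policy. Its regret is

$$\mathrm{Reg}_h(\delta)=\max_{\pi\in\bar\Pi}\langle h,\pi\rangle-\mathbb E_h\langle h,\delta\rangle .$$

A rule *dominates* $\hat\pi$ if its regret is no larger at every $h$ and smaller at some $h$. If no rule does, $\hat\pi$ is *admissible*.

**Proposition 1 (Limit of the SE learner).** *Suppose Assumptions 1–3 hold. Under $P_{n,g}$, $\sqrt n\{R(\pi)-R(0)\}\to\langle h_g,\pi\rangle$ uniformly over all policies. Moreover, $\hat\pi_{\rm se}$ and any finite set of cell statistics $Z_n(1_D)$ converge jointly in law to $\hat\pi$ and $Z(1_D)$, with $h=h_g$.*

By Proposition 1 (proved in Appendix A.1), $\sqrt n$ times the regret of the SE learner tends to $\mathrm{Reg}_{h_g}(\hat\pi)$.

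Replacing $\pi$ by $1-\pi$ on a fixed set, and reversing the signs of $h$ and $Z$ there, leaves the problem unchanged. We call this *relabeling*.

### 3.2 Admissible Cases

Call $\Pi$ a *subgroup class* if, after relabeling, it consists of the indicators of all unions of finitely many disjoint sets $B_1,\dots,B_k$.

**Theorem 1 (Admissibility).** *Under Assumption 2:*

*(i) No rule taking values in $\bar\Pi$, randomized or not, dominates $\hat\pi$.*

*(ii) If $\Pi$ is a subgroup class, then $\hat\pi$ is admissible.*

*(iii) If $\mathcal X$ splits into two sets on which all members of $\Pi$ are constant, then $\hat\pi$ is admissible.*

Theorem 1 (proved in Appendix A.2) gives the sense in which efficient estimation does yield an optimal policy. Part (ii) includes every class of two policies.

## 4 Dominating the Efficient Learner

### 4.1 A Correction Near Ties

Let $\mathbf e_j$ be the unit vectors of $\mathbb R^m$. We use two families $\mathcal P\subset\{0,1\}^m$ of treatment patterns, each with a set $T$ of coordinates:

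- the **triangle**: $m=3$, $\mathcal P=\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}$, and $T=\{1,2,3\}$;
- the **chain**: $m=5$, $\mathcal P=\{\sigma^0,\dots,\sigma^5\}$ with $\sigma^i=\sum_{j\le i}\mathbf e_j$, and $T=\{2,4\}$.

Write $\sigma(z)=\arg\max_{\sigma\in\mathcal P}\sigma\cdot z$, which is unique for a.e. $z$.

**Lemma 1 (Improving field).** *For either family and every $r>0$, there is a bounded measurable $F:\mathbb R^m\to\mathbb R^m$, supported in $[-r,r]^m$ and with $F_j=0$ for $j\notin T$, such that:*

*(a) $F_j(z)\le0$ where $\sigma_j(z)=1$, and $F_j(z)\ge0$ where $\sigma_j(z)=0$;*

*(b) $\Gamma(b):=\int b\cdot F(z)\,e^{b\cdot z}\,dz>0$ whenever $b_T\ne0$.*

Lemma 1 (proved in Appendix A.3) is the source of the improvement. Close to a tie, overriding the maximizer costs little and can use information that the maximizer discards. Any single such override can lose at extreme parameter values. We place overrides along several rays of ties and shrink them toward the endpoints. For each parameter value, the most likely endpoint then gains more than all the overrides lose.

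To apply the lemma, take disjoint sets $D_1,\dots,D_m$ with $v_j=\lambda(D_j)>0$. Let $f^D\in\mathbb R^m$ be the vector of averages of a function $f$ on these sets. Put

$$z_j=Z(1_{D_j}),\qquad Z^\circ(f)=Z(f)-z\cdot f^D .$$

The vector $z$ is independent of the residual $Z^\circ$ under every $h$.

We say that these sets carry a *window* if, after relabeling, there are $r>0$, a $Z^\circ$-measurable event $\Omega$ of positive probability, and a bounded $Z^\circ$-measurable vector $c$, such that

$$\hat\pi=\sigma_j(z-c)\text{ on }D_j\text{ for all }j,\quad\text{almost surely on }\Omega\cap\{|z-c|_\infty\le r\}. \tag{1}$$

The laws of $Z$ are mutually absolutely continuous, so this property does not depend on $h$.

> **Algorithm 1: Correction in one window**
>
> **Input:** the process $Z$, a window, and the field $F$ of Lemma 1.
>
> 1. Compute $\hat\pi$, $z$ and $c$.
> 2. Set $\eta_j=a_0\,1_\Omega\,F_j(z-c)/\{v_j\phi(z)\}$. Here $\phi$ is the $N(0,\mathrm{diag}(v))$ density, and the constant $a_0>0$ is small enough that $|\eta_j|\le1$ always.
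> 3. Return $\delta=\hat\pi+\sum_j\eta_j1_{D_j}$.

Equivalently, the algorithm reverses the decision on $D_j$ with probability $|\eta_j|$.

**Proposition 2 (Exact gain).** *Algorithm 1 returns a policy. For every $h$, with $b=h^D$,*

$$\mathrm{Reg}_h(\hat\pi)-\mathrm{Reg}_h(\delta)=a_0\,e^{-\sum_jv_jb_j^2/2}\;\mathbb E_h[1_\Omega e^{b\cdot c}]\;\Gamma(b). \tag{2}$$

*This is nonnegative, and it is positive when $b_T\neq0$.*

See Appendix A.4 for the proof. It remains to show that windows exist.

### 4.2 General Policy Classes

Let $K=\binom{V+9}{9}$. Call $\Pi$ *rich on* a set $S$ if its restriction to $S$ has at least $2^K$ members, or is not closed under the pointwise majority of three policies. Every infinite class is rich on $\mathcal X$.

**Theorem 2 (Inadmissibility).** *Under Assumption 2, there is a single rule $\delta$ such that*

$$\mathrm{Reg}_h(\delta)\le\mathrm{Reg}_h(\hat\pi)\qquad\text{for every }h\in L^2(\lambda),$$

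*with strict inequality whenever $\Pi$ is rich on $\{h\ne0\}$. In particular, $\hat\pi$ is inadmissible whenever $\Pi$ is infinite.*

**Corollary 1 (Symmetric classes).** *Suppose also that $1-\pi\in\Pi$ for all $\pi\in\Pi$. Then $\hat\pi$ is admissible if and only if $\Pi$ is a subgroup class.*

Theorem 2 and Corollary 1 are proved in Appendix A.5. The condition for strict improvement involves only the set on which the effect is nonzero. It does not require the class to be misspecified.

### 4.3 Learning from the Two Datasets

**Theorem 3 (Dominating the SE learner).** *Under Assumptions 1–3, there is a learner $\tilde\pi_n$ such that, for every $g$,*

$$\lim_{n\to\infty}\sqrt n\;\mathbb E_{P_{n,g}}\big[R(\tilde\pi_n)-R(\hat\pi_{\rm se})\big]\ \ge\ 0,$$

*with strict inequality whenever $\Pi$ is rich on $\{h_g\ne0\}$. Along local alternatives to any other law with bounded outcomes, the limit is zero.*

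The learner in Theorem 3 (proved in Appendix A.6) depends on $P_0$ but not on $g$. The last assertion shows that its gain near $P_0$ costs nothing at first order near other laws.

### 4.4 Strong Signals

The gain from one window vanishes as the signal grows. Using windows at every scale prevents this.

**Theorem 4 (A fixed fraction of the regret).** *Let $\lambda$ be Lebesgue measure on $[0,1]$ and let $\bar\Pi=\{1_{[0,t]}:0\le t\le 1\}$. There is a rule $\delta$ with $\mathrm{Reg}_h(\delta)<\mathrm{Reg}_h(\hat\pi)$ for every $h\ne0$ that has the following further property. If*

$$c_1|x-x_0|^\beta\le\mathrm{sign}(x_0-x)\,h_0(x)\le c_2|x-x_0|^\beta\quad\text{a.e.}$$

*for some $x_0\in(0,1)$, $\beta\ge0$ and $c_1,c_2>0$, then*

$$\limsup_{n\to\infty}\frac{\mathrm{Reg}_{\sqrt n h_0}(\delta)}{\mathrm{Reg}_{\sqrt n h_0}(\hat\pi)}<1 .$$

In Theorem 4 (proved in Appendix A.7), the parameter $\sqrt n h_0$ represents a fixed effect observed in white noise of size $n^{-1/2}$. The case $\beta=1$ is the usual cube-root regime.

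## 5 Examples

**One of three subgroups.** The triangle carries a window with $\Omega$ certain and $c=0$. Proposition 2 gives strict improvement whenever some subgroup has a nonzero mean effect, for any variances. This is an exact finite-sample statement for a stratified trial with Gaussian outcomes, known variances and known target shares. By Theorem 1(iii), two subgroups do not suffice.

**Linear rules, trees and networks.** Suppose the target covariates have a density. Consider linear rules, trees of bounded depth, or signs of a ReLU network with fixed architecture, all with rational parameters. These classes have finite VC dimension, and each decision boundary lies in an algebraic hypersurface of bounded degree.

Inside a fixed ball, the $\epsilon$-neighborhood of such a hypersurface has volume $O(\epsilon)$, uniformly [Wongkew, 1993]. Assumption 2 therefore holds for dyadic grids on slowly growing boxes, with the exterior as one cell. Each class contains the thresholds on one coordinate, so it is rich on every set of positive measure.

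The improvement in Theorems 2 and 3 is thus strict at **every** $h\ne0$. At $h=0$, all rules have zero regret.

## 6 Related Work

**Policy Learning.** Manski [2004], Stoye [2009] and Hirano and Porter [2009] developed the decision theory of treatment choice. Kitagawa and Tetenov [2018] and Athey and Wager [2021] established worst-case guarantees for VC classes. Uehara et al. [2020] and Liu et al. [2025] treat covariate shift. Recent work studies minimax rates for stable learners [Barnhard et al., 2026] and under weak signals [Koch et al., 2026]. In classification, learners that leave the class can improve worst-case bounds [Hanneke et al., 2024]. Our comparison is of a different kind, since it holds at each parameter value.

**Admissibility.** The model for our result is Stein [1956]. Karlin and Rubin [1956] cover a single binary decision, and Theorem 1(ii) is essentially classical. The proof of Theorem 1(iii) uses the half-space argument of Birnbaum [1955]. The closest negative results we know are those of Cohen and Sackrowitz [2005] for step-up testing and Andrews and Mikusheva [2022] for GMM under a bound on identification strength. Under partial identification, Montiel Olea et al. [2025] find that all treatment rules can be admissible. We know of no earlier rule that dominates efficient reward maximization under ordinary expected regret.

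## 7 Conclusion

Efficient estimation of every reward does not produce an admissible policy learner. For the usual classes, the efficient learner cannot be uniformly improved from within the class, but it can be improved at every nonzero local effect once occasional departures are allowed. The result therefore matters when the class is a modeling choice and not a binding constraint.

The gains in our construction are small and have not been optimized. Theorem 4 is proved only in the limit experiment. We also leave open the full classification of small, asymmetric classes that are closed under majority.

## Appendix A: Proofs

We use three standard Gaussian facts [Bogachev, 1998]:

- The likelihood ratio of $h$ against $0$ is $\exp\{Z(h)-\|h\|^2/2\}$.
- Every sup-norm ball around a function $\langle h,\cdot\rangle$ on $\bar\Pi$ has positive probability.
- The orthonormal expansion of $W$ converges uniformly on $\bar\Pi$, almost surely and in mean.

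### A.1 Proof of Proposition 1

Under $P_{n,g}$, the regression $\mu_a$ changes by

$$n^{-1/2}\,\mathbb E_{P_0}[g(Y-\mu_a)\mid X,A=a,G=1]+O(n^{-1}),$$

uniformly in $X$. The target covariate law changes by a factor $1+O(n^{-1/2})$. Since $\tau\equiv0$ under $P_0$,

$$\sqrt n\{R(\pi)-R(0)\}=\mathbb E_{P_0}[g\psi\pi(X)]+O(n^{-1/2})=\langle h_g,\pi\rangle+O(n^{-1/2}).$$

The class $\{\psi\pi:\pi\in\Pi\}$ is Donsker and $\mathbb E_{P_0}[\psi\mid X]=0$. Assumption 3 and Le Cam's third lemma give weak convergence of $Z_n$ to $Z$ on $\Pi$ together with finitely many cells. The argmax theorem gives the joint convergence [van der Vaart and Wellner, 1996]. ∎

### A.2 Proof of Theorem 1

Suppose $\delta$ is at least as good as $\hat\pi$ at every $h$, and put $\eta=\delta-\hat\pi$. We show that $\eta=0$ almost surely. Add the reward inequalities at $h=tf$ and $h=-tf$, divide by $t^2$, and let $t\to0$. This gives

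$$\mathbb E_0[W(f)\langle f,\eta\rangle]\ge0\qquad\text{for all }f. \tag{3}$$

(i) Summing (3) over an orthonormal basis gives $\mathbb E_0[W(\delta)-W(\hat\pi)]\ge0$. Since $\hat\pi$ is the unique maximizer, $\delta=\hat\pi$.

(ii) Here $\hat\pi$ treats $B_j$ exactly when $Z(1_{B_j})>0$. The integrand in (3) is nonpositive for $f=1_{B_j}$, so $\eta=0$ on $B_j$. On the remaining set $B_0$, take $h=-1_{B_0}$.

(iii) After relabeling, the only case not covered by (ii) is $\Pi=\{0,1_{D_1},1_{D_2}\}$. Define $z$ and $\phi$ as in Section 4.1, with $m=2$, and set

$$F_j(z)=\phi(z)\,\mathbb E_0[\langle1_{D_j},\eta\rangle\mid z].$$

Taking $h$ constant on each $D_j$ shows that $\Gamma(b)=\int b\cdot F\,e^{b\cdot z}dz\ge0$ for all $b$.

On $\{z_1<0\}$ we have $F_1\ge0$. Letting $t\to\infty$ in $\Gamma(-t,0)\ge0$ forces $F_1=0$ there. Next,

$$0\le\Gamma(-t,1)+\Gamma(-t,-1)=2\int e^{-tz_1}\{F_2\sinh z_2-tF_1\cosh z_2\}\,dz .$$

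The region $z_1>0$ contributes $O(t)$. On $z_1<0$ we have $F_2\sinh z_2\le0$, so $F_2=0$ there as well. By symmetry, $F$ vanishes outside the positive quadrant. Finally,

$$0\le\Gamma(1,-1)+\Gamma(-1,1)=2\int(F_1-F_2)\sinh(z_1-z_2)\,dz .$$

On the positive quadrant, both $F_1\sinh(z_1-z_2)$ and $-F_2\sinh(z_1-z_2)$ are nonpositive. Hence $F=0$. The sign of $\eta$ on each $D_j$ is determined by $z$, so $\eta=0$. ∎

### A.3 Proof of Lemma 1

We specify finitely many directions $d$. Each has a bounded random vector $\xi_d$ and a finite list of *moves* $(j,a,u)$. A move consists of a coordinate $j\in T$, a mass $a\in\mathbb R$, and a position $u\in\mathbb R^T\subset\mathbb R^m$. For each $d$ and $j$, the masses sum to zero. Put

$$H(b)=\max_d b\cdot d,\qquad Q_d(b)=\sum_{(j,a,u)}a\,b_j\,(b\cdot u).$$

**The triangle.** The directions are $\pm(2,2,2)$, with $J=\{1,2,3\}$, and $-\mathbf e_k$ for $k=1,2,3$, with $J=\{1,2,3\}\setminus\{k\}$. Take $\xi_d=0$. For each $j\in J$, use the moves $(j,1,\sum_{i\in J}\mathbf e_i)$ and $(j,-1,0)$. Then $Q_d(b)=(\sum_{j\in J}b_j)^2$.

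We have $H(b)>0$ for $b\ne0$. If $\pm(2,2,2)$ attains $H(b)$, then $Q_d(b)=H(b)^2/4$. If $-\mathbf e_k$ attains it, then $\sum_{j\in J}b_j=\sum_jb_j+H(b)\ge H(b)/2$.

**The chain.** The directions are $d_k=\mathbf e_{k+1}-\mathbf e_k$ for $0\le k\le5$, where $\mathbf e_0=\mathbf e_6=0$. They span $\mathbb R^5$ and sum to zero, so $H(b)>0$ for $b\ne0$. Moving along $d_k$ lowers the score of $\sigma^k$ relative to the other five patterns, and leaves their differences unchanged.

Let $\xi_{d_k}=\sum_l t_ld_l$, where $l$ runs over the three indices with the parity of $k$, and the $t_l$ are independent and uniform on $[0,1]$. At any nonnegative combination of $d_k$ and $\xi_{d_k}$, each of the pairs $\{\sigma^0,\sigma^1\}$, $\{\sigma^2,\sigma^3\}$, $\{\sigma^4,\sigma^5\}$ contains a maximizer.

Now add a vector $u=(u_2,u_4)\in\mathbb R^T$. Apart from ties, coordinate 2 is treated exactly when $u_2+\max(u_4,0)>0$. Coordinate 4 is treated exactly when $u_4+\min(u_2,0)>0$. For every direction, use the moves

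$$(2,\,2,\,(0,0)),\quad(2,\,-1,\,(0,-1)),\quad(2,\,-1,\,(-1,1)),$$
$$(4,\,-2,\,(0,0)),\quad(4,\,1,\,(1,0)),\quad(4,\,1,\,(-1,1)).$$

Direct calculation gives $Q_d(b)=b_2^2+b_4^2$.

**Common properties.** In both cases every $Q_d$ is nonnegative, and there is $\kappa>0$ such that

$$\kappa|b|\le H(b)\le|b|/\kappa,\qquad Q_d(b)\ge\kappa|b_T|^2\ \text{ whenever }b\cdot d=H(b). \tag{4}$$

Every move lies on the decision boundary of its coordinate.

**The field.** Fix a small $\epsilon\in(0,1/10)$. For each move, let $U$ be independent of $\xi_d$ and uniform on the ball in $\mathbb R^T$ with center $u-\epsilon\,\mathrm{sign}(a)\mathbf e_j$ and radius $\epsilon/10$. For $0<\rho\le1/2$, consider the random point

$$(1-\rho)d+\epsilon\rho(\xi_d+U). \tag{5}$$

At this point coordinate $j$ is untreated if $a>0$ and treated if $a<0$.

The vector $\xi_d+U$ has a bounded density on $\mathbb R^m$. For the chain, this holds because coordinates 1, 3 and 5 of $\xi_d$ are independent and uniform. Hence (5) has a density $f_{d,j,a,u,\rho}\le C_\epsilon\rho^{-m}$. Define

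$$F=\sum_d\sum_{(j,a,u)}a\,\mathbf e_j\int_0^{1/2}\rho^m f_{d,j,a,u,\rho}\,d\rho .$$

This field is bounded, has compact support, and satisfies (a).

**Positivity.** Write $w=\epsilon\rho$. Because the masses sum to zero,

$$\Gamma(b)=\epsilon\sum_d\int_0^{1/2}\rho^{m+1}e^{(1-\rho)b\cdot d}\,\tilde Q_d(b,w)\,d\rho,$$

where

$$\tilde Q_d(b,w)=\mathbb E[e^{wb\cdot\xi_d}]\sum_{(j,a,u)}a\,b_j\,\frac{\mathbb E\,e^{wb\cdot U}-1}{w}.$$

Both $b_j$ and $b\cdot U$ involve only $b_T$. Taylor's formula therefore gives

$$|\tilde Q_d(b,w)-Q_d(b)|\le C|b_T|^2(\epsilon+w|b|)e^{Cw|b|},$$

with $C$ independent of $\epsilon$.

Among the nonnegative terms $Q_d$, keep only one that attains $H(b)$. In the error terms, use $b\cdot d\le H(b)$. If $C\epsilon\le\kappa/2$, then (4) gives

$$\Gamma(b)\ge\epsilon|b_T|^2e^{H(b)}\int_0^{1/2}\rho^{m+1}\Big\{\kappa e^{-\rho|b|/\kappa}-C'\epsilon(1+\rho|b|)e^{-\kappa\rho|b|/2}\Big\}d\rho .$$

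The positive term integrates to at least $c'(1+|b|)^{-m-2}$. The negative term integrates to at most $C''\epsilon(1+|b|)^{-m-2}$. The constants depend on neither $b$ nor $\epsilon$, so a small $\epsilon$ gives (b) for all $b$ at once.

Finally, replacing $F(z)$ by $F(z/t)$ preserves (a) and replaces $\Gamma(b)$ by $t^{m-1}\Gamma(tb)$. This shrinks the support as required. ∎

### A.4 Proof of Proposition 2

Since $c$ is bounded, $\phi(z)$ is bounded below wherever $F(z-c)\ne0$. So $a_0$ exists. By (1) and Lemma 1(a), $\delta$ takes values in $[0,1]$.

Given $Z^\circ$, the vector $z$ has density $\phi(z)\exp(b\cdot z-\sum_jv_jb_j^2/2)$. The gain in reward is $\sum_jv_jb_j\eta_j$. Integrating it over $z$, and translating by $c$, gives (2). ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Call two coordinates of a family of binary patterns *equivalent* if they are always equal or always complementary.

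**Lemma 2.** *Let a finite family of binary patterns have VC dimension at most $V$. Suppose it has at least $2^K$ members or is not closed under majority. After deleting, permuting and complementing coordinates, it becomes a family $\mathcal T\subset\{0,1\}^k$ with inequivalent coordinates and the following property. For some $\alpha\in\mathbb Z^k$, the maximizers $\mathcal T^*$ of $\alpha\cdot t$ over $\mathcal T$ have pairwise Hamming distance at least two, and their first $m$ coordinates form the triangle or the chain.*

*Proof.* Call a partial pattern forbidden if no member of the family extends it. Suppose a minimal forbidden pattern has $k\ge3$ coordinates. Keep these coordinates and complement so that the pattern is $0$. By minimality, every $\mathbf e_j$ occurs. Then $\alpha=(-1,-1,-1,-2,\dots,-2)$ gives the triangle.

Otherwise all minimal forbidden patterns have at most two coordinates. On any two coordinates, the majority of three patterns agrees with one of them. The family is therefore closed under majority (compare Baker and Pixley [1975]). So it has at least $2^K$ members, and at least $K$ nonconstant inequivalent coordinates.

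Say that two of these coordinates *cross* if all four patterns occur on them. A pairwise crossing set is shattered, so it has size at most $V$. The Ramsey bound $R(V+1,10)\le K$ yields ten pairwise noncrossing coordinates.

Each coordinate splits the family into two nonempty sides. Distinct pairwise noncrossing splits of a finite set are the edge cuts of a tree to whose vertices the set is mapped [Buneman, 1971]. There are two cases.

- If the tree has a vertex of degree at least three, then three sides are pairwise disjoint. Label them 1, keep these three coordinates, and take $\alpha=(1,1,1)$.
- Otherwise the tree is a path, and the patterns are the eleven initial segments of ten coordinates. Take $\alpha=(-1,1,\dots,-1,1)$. The maximizers are the segments of even length, and their even coordinates form the chain. ∎

**Lemma 3.** *If $\Pi$ is rich on $\{h\neq0\}$, then some cells $D_1,\dots,D_m$ carry a window and satisfy $h^D_j\ne0$ for every $j$.*

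*Proof.* All probabilities for $Z$ are computed under the parameter $0$.

**Step 1: From points to cells.** Choose finitely many policies that witness richness on $\{h\neq 0\}$: either $2^K$ distinct restrictions, or all of them if there are fewer. Pick one point from each of their positive-measure atoms in this set. For almost every choice, the trace of $\Pi$ on these points satisfies the hypothesis of Lemma 2.

Only finitely many traces are possible. Hence there are fixed $\mathcal T$ and $\alpha$, and a set of tuples $x\in\{h\ne0\}^k$ of positive $\lambda^k$-measure, on which the trace is $\mathcal T$ up to a fixed complementation.

Put $L=1+4m$. Choose $\epsilon>0$ with

$$\epsilon<1/(k+1),\qquad 2^m\cdot260\,\epsilon L^{2m}\le1/2 .$$

Set $C_\alpha=1+|\alpha|_1$ and $\gamma=\epsilon/(100C_\alpha)$.

Take a typical tuple $x$, and let $B_j\in\mathcal C_N$ contain $x_j$. Write $\pi^B\in[0,1]^k$ for the averages of $\pi$ on these cells. For large $N$, after relabeling on some $B_j$:

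1. Every $t\in\mathcal T$ equals $\pi^B$ for some $\pi\in\Pi$.
2. For every $\pi\in\bar\Pi$, the product Bernoulli law $\nu_\pi$ with mean $\pi^B$ satisfies $\nu_\pi(\mathcal T)\ge1-\gamma$.
3. The average of $|h-h(x_j)|$ on $B_j$ is at most $\epsilon|h(x_j)|$.

The first property holds because each member of $\Pi$ is eventually a.e. constant on the cell of almost every point. It also shows that the $B_j$ are distinct. The second follows from martingale convergence, since the set of tuples with trace $\mathcal T$ has density tending to one at $x$. It passes to $\bar\Pi$ by continuity. The third also follows from martingale convergence.

**Step 2: Isolating clusters of policies.** Let $f(\pi)$ be the first $m$ coordinates of $\pi^B$. Define the nonempty compact clusters

$$\Pi_\sigma=\{\pi\in\bar\Pi:|f(\pi)-\sigma|_\infty\le\epsilon\},\qquad\sigma\in\mathcal P .$$

No two members of $\mathcal T^*$ are adjacent, so $1-\nu_\pi(\mathcal T^*)\ge\min(\pi^B_j,1-\pi^B_j)$ for each $j$. Suppose $\nu_\pi(\mathcal T^*)\ge1-\epsilon$. Then $\pi^B$ is within $\epsilon$ of a binary pattern. That pattern has mass at least $1-k\epsilon>\epsilon$, so it lies in $\mathcal T^*$. Thus $\pi$ belongs to a cluster.

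Because $\alpha$ is integral,

$$\ell(\pi):=\alpha\cdot\pi^B-\max_{t\in\mathcal T}\alpha\cdot t\ \le\ C_\alpha\gamma-\{1-\nu_\pi(\mathcal T^*)\}.$$

It follows that $\ell/(C_\alpha\gamma)$ has its maximum on each cluster in $[0,1]$, and is at most $-99$ outside the clusters. Up to an additive constant, this function is $\langle h_1,\cdot\rangle$ for some $h_1\in L^2(\lambda)$.

**Step 3: Near ties have polynomial probability.** Let $M_\sigma(Z)=\max_{\Pi_\sigma}Z$. Let $M_{\rm out}(Z)$ be the supremum outside the clusters, with $\sup\emptyset=-\infty$. Put

$$\Delta(Z)=\max\{\max_\sigma M_\sigma,\ M_{\rm out}+1\}-\min_\sigma M_\sigma .$$

This function is 2-Lipschitz in the sup norm. We claim that, for some $c_0>0$,

$$\mathbb P(\Delta\le r)\ge c_0r^{2m}\qquad(0<r\le1). \tag{6}$$

For numbers $a=(a_\sigma)$, define $t_j(a)$ as the mean of $a$ minus $a_{\mathbf e_j}$ for the triangle, and as $a_{\sigma^{j-1}}-a_{\sigma^j}$ for the chain. Then all the values $a_\sigma+\sigma\cdot t(a)$ are equal, and $|t(a)|_\infty\le\max a-\min a$.

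Work on the event $\sup_{\bar\Pi}|Z-\langle h_1,\cdot\rangle|\le1$, which has positive probability. There the $M_\sigma(Z)$ differ by at most 3. Write

$$M_\sigma(Z+u\cdot f)=M_\sigma(Z)+\sigma\cdot u+E_\sigma(u).$$

Each $E_\sigma$ is continuous, and $|E_\sigma(u)|\le m\epsilon|u|_\infty$. The map $u\mapsto t(M(Z)+E(u))$ sends $[-6,6]^m$ into itself, so it has a fixed point $u^*$ by Brouwer's theorem.

At $u^*$ all cluster maxima tie. Since $|u^*\cdot f|\le30$, they exceed the outside supremum by more than 1. Hence $\Delta(Z+u^*\cdot f)=0$, and $\Delta(Z+u\cdot f)\le r$ on a cube of side $r/m$. By Fubini's theorem,

$$\int_{[-7,7]^m}\mathbb P\{\Delta(Z+u\cdot f)\le r\}\,du\ge c'r^m .$$

By the likelihood ratio formula and Cauchy–Schwarz, the integrand is at most $C\,\mathbb P(\Delta\le r)^{1/2}$. This proves (6).

It follows that there are arbitrarily small $r$ with

$$\mathbb P(\Delta\le Lr)\le2L^{2m}\,\mathbb P(\Delta\le r). \tag{7}$$

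Otherwise, iterating the reverse inequality would contradict (6).

**Step 4: Choosing cells that the maximizers do not cut.** Fix a partition so fine that, for each policy and each $j\le m$, the cells on which the policy is nonconstant fill at most a fraction $\epsilon$ of $B_j$. Consider tuples $D$ of its positive-measure cells with $D_j\subset B_j$.

Call a path *good for $D$* if all $h^D_j$ are nonzero and each cluster $\Pi_\sigma$ has a maximizer $\pi$ with $\pi^D=\sigma$.

Draw each $D_j$ with probability proportional to its measure. By property 3, $h^D_j=0$ has probability at most $\epsilon$. A given member of $\Pi_\sigma$ has $\pi^D_j\ne\sigma_j$ with probability at most $2\epsilon$. There are at most six clusters and five cells, so a fixed path fails to be good with probability at most $65\epsilon$. For each $r$ satisfying (7), some $D$ therefore satisfies

$$\mathbb P(Z\text{ is not good},\ \Delta\le Lr)\le130\,\epsilon L^{2m}\,\mathbb P(\Delta\le r).$$

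Write $Z^u(\pi)=Z(\pi)+u\cdot\pi^D$. If $\Delta(Z)\le r$ and $|u|_\infty\le2r$, then $\Delta(Z^u)\le Lr$. The log likelihood ratio of this shift is Gaussian with variance $O(r^2)$, uniformly over the finitely many $D$. Hence, for small $r$ and any event $S$,

$$\mathbb P(Z^u\in S)\le2\,\mathbb P(Z\in S)+e^{-c''/r^2}.$$

Let $\mathcal G$ be the set of paths for which $\Delta(Z)\le r$ and $Z^u$ is good at all $2^m$ vertices $u\in\{\pm2r\}^m$. A union bound and the choice of $\epsilon$ give

$$\mathbb P(Z\in\mathcal G)\ge\tfrac12\mathbb P(\Delta\le r)-2^me^{-c''/r^2}.$$

By (6), this is positive for some $r<1/L$ satisfying (7). Fix this $r$ and its $D$. In particular, all $h^D_j$ are nonzero.

**Step 5: The window.** Take a path in $\mathcal G$. The function $u\mapsto M_\sigma(Z^u)-\sigma\cdot u$ is convex. At each vertex of $[-2r,2r]^m$, a cluster maximizer has $\pi^D=\sigma$, so that vertex is a global minimizer of this function. The function is therefore constant on the cube. Throughout the cube,

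$$M_\sigma(Z^u)=M_\sigma(Z)+\sigma\cdot u,$$

and this value is attained by a policy with $\pi^D=\sigma$. Since $Lr<1$, policies outside the clusters are not maximizers.

By Fubini's theorem, there is a fixed vector $z'$ such that the path $Z'(\pi)=Z^\circ(\pi)+z'\cdot\pi^D$ lies in $\mathcal G$ with positive probability. Let $\Omega$ be this event. Put $c=z'+t(M(Z'))$ on $\Omega$ and $c=z'$ elsewhere, so that $|c-z'|_\infty\le r$.

On $\Omega\cap\{|z-c|_\infty\le r\}$, the cluster maxima of $Z$ equal a common constant plus $\sigma\cdot(z-c)$. Almost sure uniqueness of $\hat\pi$ gives (1). ∎

**Proof of Theorem 2.** There are countably many tuples of cells. For each tuple that carries a window, choose one rule from Algorithm 1. Let $\delta$ be a convex combination of these rules with positive weights, or $\hat\pi$ if there are none. By Proposition 2, each rule is at least as good as $\hat\pi$ at every $h$. By Lemma 3, one of them is strictly better whenever $\Pi$ is rich on $\{h\ne0\}$. ∎

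**Proof of Corollary 1.** One direction is Theorem 1(ii). Conversely, if $\hat\pi$ is admissible, Theorem 2 shows that $\Pi$ is finite and closed under majority. View it as a family of patterns on its atoms.

A minimal forbidden pattern cannot have three or more coordinates. Indeed, after complementing it to $0$, the majority of extensions of $\mathbf e_1,\mathbf e_2,\mathbf e_3$ would extend it. By symmetry, no single value is forbidden, and a forbidden pair makes its two coordinates equivalent. So $\Pi$ chooses freely on each equivalence class of coordinates, and it is a subgroup class. ∎

### A.6 Proof of Theorem 3

Let $\eta=\delta-\hat\pi$, with $\delta$ from Theorem 2. The cell statistics generate the limit experiment. We can therefore choose random step functions $\eta_k$, with values in $[-1,1]$ that depend continuously on finitely many cell statistics, such that $\mathbb E_0\|\eta_k-\eta\|_{L^1(\lambda)}\le2^{-k}$.

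Let $\eta_{k,n}$ be $\eta_k$ evaluated at $Z_n$. By Proposition 1, there is a slowly increasing sequence $k_n\to\infty$ such that

$$\mathbb E_{P_0}\|\eta_{k_n,n}-\eta_{k,n}\|_{L^1(\lambda)}\le2^{2-k}\qquad\text{for all }k\le k_n .$$

Let $\tilde\pi_n$ be $\hat\pi_{\rm se}+\eta_{k_n,n}$, truncated to $[0,1]$.

The likelihood ratio of the sample under $P_{n,g}$ has second moment at most $\exp(\mathbb E_{P_0} g^2)$. By Cauchy–Schwarz, replacing $k_n$ by a fixed $k$ changes the scaled expected reward by at most $C_g2^{-k/2}+o(1)$. The same bound holds when $\eta$ is replaced by $\eta_k$ in the limit experiment.

For fixed $k$, Proposition 1 and bounded convergence apply. Letting $n\to\infty$ and then $k\to\infty$ shows that the limit in Theorem 3 equals $\mathrm{Reg}_{h_g}(\hat\pi)-\mathrm{Reg}_{h_g}(\delta)$.

Finally, apply the correction only when the empirical distribution function of $O$ is within $n^{-1/4}$ of that of $P_0$ in sup norm. Under $P_{n,g}$ this happens with probability tending to one. Along local alternatives to any other law, it has exponentially small probability by Hoeffding's inequality. ∎

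### A.7 Proof of Theorem 4

Write $Z(t)=Z(1_{[0,t]})$, a Brownian motion with drift $h$.

**One window.** Let $D_j$ be the middle third of $[j/7,(j+1)/7]$, for $j=1,\dots,5$. Let $\zeta$ be a smooth function supported on the six intervals of radius $1/42$ around $1/7,\dots,6/7$, with maximum 40 on each.

Since $\zeta'$ vanishes on the $D_j$, the event $\Omega=\{\sup_t|Z^\circ(t)-\zeta(t)|\le1\}$ has positive probability. Let $a$ list the six maxima of $Z^\circ$ on these intervals. On $\Omega$, put $c=t(a)$, using the chain map from Step 3 above; elsewhere put $c=0$. Then $|c|_\infty\le2$.

On $\Omega\cap\{|z-c|_\infty\le1\}$, the six maxima of $Z$ are at least 24, and $Z\le16$ outside the six intervals. This is a window for the chain.

**All scales.** For a dyadic interval $I=[x_I,x_I+\ell]$, apply this correction to the path $\ell^{-1/2}\{Z(x_I+\ell t)-Z(x_I)\}$. Its drift is $h_I(t)=\ell^{1/2}h(x_I+\ell t)$. Apply it only on the event

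$$E_I=\Big\{\sup_{t\le x_I}Z(t)\le Z(x_I)+\ell^{1/2},\ \ \sup_{t\ge x_I+\ell}Z(t)\le Z(x_I+\ell)+\ell^{1/2}\Big\}.$$

This event has positive probability, is independent of the increments in $I$, and keeps the global maximizer $\hat t$ in one of the six intervals whenever the correction is active. Call the resulting correction $\eta_I$. Its gain is $\ell^{1/2}\,\mathbb P_h(E_I)$ times the gain (2) at $h_I$.

If $\eta_I(x)\ne0$, then $\ell/42\le|x-\hat t|\le\ell$. So at most six corrections act at any $x$, and all have the permitted sign. Hence

$$\delta=\hat\pi+\tfrac16\sum_I\eta_I$$

is a rule, and each term has nonnegative gain. If all gains vanish, then $h$ has mean zero on the copy of $D_2$ in every dyadic interval. Lebesgue differentiation then gives $h=0$.

**Size of the gain.** Let $h=\sqrt nh_0$ and $r=n^{-1/(2\beta+1)}$. For large $n$, choose a dyadic $I\subset[x_0+r,x_0+3r]$ with $r/2<\ell\le r$. Then $h_I$ lies between two negative constants, so the gain (2) at $h_I$ is bounded below.

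In rescaled units, the paths leaving $I$ in either direction have drift bounded above for a bounded time, and drift below a negative constant afterward. Thus $\mathbb P_h(E_I)$ is bounded below too. The total gain is at least $c'r^{1/2}$.

Let $\Lambda(t)$ be the regret of the threshold $t$. Then $\Lambda(t)\ge c''\sqrt n\,|t-x_0|^{\beta+1}$ and $\Lambda(\hat t)\le W(\hat t)-W(x_0)$. Brownian scaling gives

$$\mathrm{Reg}_h(\hat\pi)\le\mathbb E\sup_t\big\{2(W(t)-W(x_0))-\Lambda(t)\big\}\le Cr^{1/2}.$$

The ratio of regrets is therefore at most $1-c'/C$ for all large $n$. ∎
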